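# Eliciting Honest Feedback When Buyers See One Another's Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miller, Resnick, and Zeckhauser showed that, with three or more buyers, balanced transfers can generically make honest feedback a strict equilibrium. We keep their model: risk neutral buyers, a known prior, finitely many seller types and signals, and signals that are independent and identically distributed given the type. But we let each buyer see any $k$ of the other buyers' signals without the center's knowledge. With at least $2k+3$ buyers, for generic distributions, anonymous balanced transfers still make honesty the unique best response to honesty. The number $2k+3$ cannot be lowered when there are no more types than signals, or when signals are binary. With $T$ types and at least $T(k+1)+1$ buyers, genericity can be replaced by the necessary condition that different signals lead to different posteriors.

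## 1 Introduction

A market that pays for feedback seldom has a way to verify it. It can, however, compare one buyer's report with the reports of others. Miller, Resnick, and Zeckhauser (2002, hereafter MRZ) turned this observation into a mechanism. Each buyer's report is read as a forecast of a second buyer's report and is scored, and a third buyer pays the score. Their Proposition 1 says that, for generic distributions, these transfers balance and make honest reporting a strict Nash equilibrium.

The argument requires that the center know what each buyer knows apart from his own signal. Yet buyers talk, read ratings, and look over shoulders. One glance is enough to undo the MRZ transfers. For every distribution, and whether the reference buyer is fixed or drawn at random, a buyer who may learn one other signal sometimes loses his strict incentive to be honest under their logarithmic rule (Section 4).

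This paper shows that the conclusion of MRZ survives with different transfers. If there are $N\ge 2k+3$ buyers, then for generic distributions there are anonymous, balanced transfers under which honesty is a strict best response whichever $k$ other signals a buyer has seen. The center need not know who has seen what. The case $k=0$ is the MRZ proposition for a finite set of buyers. At the other end, every buyer may know almost half of the other signals.

The bound is exact if there are no more types than signals, or if signals are binary. In those cases, with $2k+2$ or fewer buyers, no balanced transfers work on a nonempty open set of distributions. We also show that $T(k+1)+1$ buyers suffice whenever different signals lead to different posteriors about the $T$ types. If in addition the types' signal distributions are linearly independent, a buyer may instead be given a noisy view of *every* other signal, at a noise level that does not depend on $N$.

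Section 2 describes the problem and earlier work. Section 3 constructs the mechanism and examines how many buyers it needs. Section 4 explains why simpler scoring schemes fail and why stakes must grow with the market. Section 5 concludes.

## 2 Leaks in Recommender and Reputation Systems

Suppose that Al had a good experience with a seller and learns that Bob had a bad one. His beliefs about the seller are exactly what they would be had the two experiences been exchanged. The center nonetheless wants him to say "good" in the first case and "bad" in the second. No reward for judging the seller correctly can do this. The payments must cancel what Al learned from Bob, and must do so without the center's knowing that he has met Bob.

Most work on peer prediction (Miller, Resnick, and Zeckhauser, 2005) avoids the difficulty by assuming that signals stay private. This is true of mechanisms that dispense with knowledge of the prior (Prelec, 2004) and of those that use several tasks (Shnayder et al., 2016; Kong, 2020). MRZ do treat sequential reporting, but they rescore each buyer using a public history that the center knows. Zhao, Chen, and Zhou (2024) hide reports with cryptographic commitments. Gao, Wright, and Leyton-Brown (2016) and Yu and Zhang (2026) study a different kind of side information, cheap signals on which agents can coordinate.

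The closest results concern collusion. For binary signals, Jurca and Faltings (2009) design payments that resist an agent who controls several identities and maximizes their total revenue. Their payments, like ours, may reward near-unanimity more than unanimity. Han et al. (2025) find the largest coalitions that a scoring-rule mechanism resists when members keep their signals private. They note that honesty fails at constant coalition size once signals are shared. Our buyer has a coalition's information but controls only his own report and cares only about his own payment.

Leaks have also been studied outside peer prediction. Bikhchandani (2010) shows that the lotteries of Crémer and McLean (1988) invite agents to acquire information about one another. Häfner, Pycia, and Zeng (2025) develop a general theory of mechanisms whose players may observe concurrent moves, and apply it to auctions. Haghtalab, Qiao, and Yang (2024) ask for persuasion schemes that remain persuasive when each receiver sees up to $k$ other receivers' signals. Our requirement is the analogue of theirs for elicitation. We know of no earlier balanced elicitation mechanism that meets it.

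## 3 A Mechanism That Withstands Leaks

### Formulation

The seller has a type $t\in\{1,\dots,T\}$, where $T\ge2$, with prior probability $p(t)>0$. There are $N\ge 2$ risk neutral buyers, and we write $n=N-1$. Each buyer receives a signal from a set $S$ with $M\ge2$ elements. Given $t$, the signals are independent with distribution $f_t$. The vectors $f_t$ are distinct and strictly positive. The center and the buyers know $p$ and $f$. A statement holds for *generic* distributions if it holds for all $(p,f)$ outside a closed set of Lebesgue measure zero.

Each buyer announces a signal. Buyer $i$ receives $\tau_i(a,x)$ when he announces $a\in S$ and the others announce $x\in S^n$. Transfers are *balanced* if they sum to zero at every profile of announcements. They are *anonymous* if permuting the buyers' announcements permutes their transfers in the same way.

For $x\in S^n$ and $s\in S$, let
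$$F_t(x)=\prod_{j=1}^n f_t(x_j),\qquad \mu_s(x)=\sum_t p(t)f_t(s)F_t(x).$$
Thus $\mu_s(x)$ is the probability that a given buyer receives $s$ and the others receive $x$. Write $p(t|s)$ for the posterior after signal $s$. For functions on $S^n$, let $\langle A,B\rangle=\sum_xA(x)B(x)$ and $\bar A=M^{-n}\sum_xA(x)$. Let $P_m$ be the linear span of the functions that depend on at most $m$ coordinates. A function is *symmetric* if it is unchanged by permuting coordinates.

Before announcing, a buyer makes an *observation*, with finitely many possible outcomes, which depends on the type only through the buyers' signals. Given his own signal, each outcome has a likelihood $L(x)\ge0$, a function of the others' signals. The observation has *order $k$* if every such likelihood lies in $P_k$.

Seeing the signals of a set $K$ of $k$ buyers is an observation of order $k$. Its likelihoods are the indicators $\mathbf 1\{x_K=y\}$. The order is still $k$ if $K$ is random, if its members are chosen one at a time in light of what has been seen, or if only a summary of their signals is revealed.

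If the others are honest, a buyer with signal $s$ who sees an outcome with likelihood $L$ assigns to $x$ a probability proportional to $\mu_s(x)L(x)$.

**Definition:** Transfers are *$k$-robust* if, for every buyer $i$, all signals $s\ne a$, and every nonnegative, nonzero $L\in P_k$,
$$\big\langle \tau_i(s,\cdot)-\tau_i(a,\cdot),\ \mu_sL\big\rangle>0. \tag{1}$$
They are *weakly $k$-robust* if (1) holds whenever $L=\mathbf 1\{x_K=y\}$ with $|K|=k$.

Under $k$-robust transfers, honest reporting is a strict equilibrium whatever observations of order $k$ the buyers make. For $k=0$ this is the MRZ requirement. Our positive results use the stronger of the two notions, and our negative results use the weaker.

### The Mechanism

We look for payments whose expectation, weighted by $L$, depends on $L$ only through the positive number $\bar L$. An observation will then rescale a buyer's incentives without changing how he ranks his announcements.

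The first step turns this into a problem about polynomials. Let $\Theta=\{\theta\in\mathbb R^S:\sum_s\theta(s)=1\}$. For a function $H$ on $S^n$, put
$$\varphi_H(\theta)=\sum_xH(x)\prod_j\theta(x_j).$$
Say that $\varphi$ is *$k$-flat* at $f\in\Theta$ if $\varphi(f+\varepsilon v)=O(\varepsilon^{k+1})$ for every vector $v$ whose entries sum to zero. Part (a) of the first lemma is the classical construction of unbiased estimators (Halmos, 1946).

**Lemma 1:** *(a) Every polynomial $\varphi$ of degree $m\le n$ agrees on $\Theta$ with $\varphi_H$ for some symmetric $H\in P_m$. Moreover, $\max|H|$ is at most the sum of the absolute values of the coefficients of $\varphi$.*

*(b) If $H$ is symmetric, $k\le n$, and $\varphi_H$ is $k$-flat at $f_t$, then $\langle H,F_tA\rangle=0$ for all $A\in P_k$.*

**Proof of Lemma 1:** (a) For a monomial $\theta(s_1)\cdots\theta(s_r)$, let $H(x)$ be the fraction of ordered $r$-tuples $(j_1,\dots,j_r)$ of distinct positions at which $x_{j_1}=s_1,\dots,x_{j_r}=s_r$. This function is symmetric, lies in $P_r$, takes values in $[0,1]$, and reproduces the monomial on $\Theta$. Extend linearly.

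(b) Consider the symmetric multilinear form
$$\Phi(u_1,\dots,u_n)=\sum_xH(x)\prod_ju_j(x_j).$$
The coefficient of $\varepsilon^r$ in $\varphi_H(f_t+\varepsilon v)$ is $\binom nr\Phi(v,\dots,v,f_t,\dots,f_t)$, with $r$ copies of $v$. It vanishes for $r\le k$ and every zero-sum $v$. By polarization, $\Phi(v_1,\dots,v_r,f_t,\dots,f_t)=0$ for all $r\le k$ and all zero-sum $v_1,\dots,v_r$.

Every vector is a multiple of $f_t$ plus a zero-sum vector. Hence $\Phi(u_1,\dots,u_k,f_t,\dots,f_t)=0$ for all $u_1,\dots,u_k$. Taking the $u_j$ to be unit vectors and using symmetry gives $\langle H,F_t\mathbf 1\{x_K=y\}\rangle=0$ whenever $|K|=k$. These indicators span $P_k$. ■

Let $d$ be a number for which there are polynomials $e_1,\dots,e_T$ of degree at most $d$ with $e_t(f_u)=\mathbf 1\{t=u\}$. If the $f_t$ are linearly independent, we can take $d=1$. We can always take $d=T-1$: for each $u\neq t$ choose an affine function equal to one at $f_t$ and zero at $f_u$, and multiply these functions. The next lemma is a form of Hermite interpolation.

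**Lemma 2:** *Suppose $N\ge(d+1)(k+1)+1$. For every type $t$ and every symmetric function $G$, there is a symmetric $H\in P_{n-1}$ such that*
$$\langle H,F_uA\rangle=\mathbf 1\{u=t\}\,\langle G,A\rangle\qquad\text{for all types }u\text{ and all }A\in P_k. \tag{2}$$

**Proof of Lemma 2:** Let $\psi=\varphi_{G/F_t}$. Since $e_t(f_t)=1$, the function $\psi/e_t^{k+1}$ is smooth near $f_t$. Let $\chi$ be its Taylor polynomial of degree $k$ at $f_t$, and set
$$\varphi=e_t^{k+1}\chi .$$
The degree of $\varphi$ is at most $d(k+1)+k\le n-1$, so Lemma 1(a) represents it by a symmetric $H\in P_{n-1}$. For $u\ne t$ we have $e_t(f_u)=0$, so $\varphi$ is $k$-flat at $f_u$. Also, $\varphi-\psi$ is $k$-flat at $f_t$. Apply Lemma 1(b) to $H$ at $f_u$ and to $H-G/F_t$ at $f_t$. ■

When types outnumber signals, the $f_t$ are linearly dependent, and Lemma 2 asks for more buyers than we want to use. In that case it is enough to separate the $M$ functions $\mu_s$, rather than the $T$ functions $F_t$.

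**Lemma 3:** *Suppose $T>M$ and $N\ge2k+3$. For generic distributions there are symmetric functions $H_a\in P_{n-1}$, one for each $a\in S$, such that*
$$\langle H_a,\mu_sA\rangle=\mathbf 1\{a=s\}\,\bar A\qquad\text{for all }s\in S\text{ and all }A\in P_k. \tag{3}$$

**Proof of Lemma 3:** Let $V$ and $W$ be the spaces of symmetric functions in $P_{n-1}$ and $P_k$, respectively. Let $\Pi$ be the orthogonal projection onto $P_k$. It commutes with permutations of coordinates, so it sends symmetric functions into $W$. Define
$$\Lambda:V\to W^M,\qquad \Lambda H=\big(\Pi(\mu_sH)\big)_{s\in S}.$$
In fixed bases, the entries of $\Lambda$ are polynomials in $(p,f)$.

Evaluate them at a point where $f_1,\dots,f_M$ are linearly independent and $p(t)>0$ exactly for $t\le M$. Apply Lemma 2 to these $M$ types, with $d=1$ and $G\in W$. Equation (2) then says that $\Pi(F_uH)=\mathbf 1\{u=t\}G$. Hence $H\mapsto(\Pi(F_tH))_{t\le M}$ maps $V$ onto $W^M$. At this point $\Lambda$ is that map followed by the invertible matrix $(p(t)f_t(s))_{s,t}$, so $\Lambda$ is onto.

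Some maximal minor of $\Lambda$ is therefore a nonzero polynomial on the affine space of parameters. Its zero set is closed and has measure zero. Outside that set $\Lambda$ is onto, and we choose $H_a$ so that $\Pi(\mu_sH_a)$ is the constant function $\mathbf 1\{a=s\}M^{-n}$. This gives (3). ■

It remains to finance the payments. MRZ, in the spirit of d'Aspremont and Gérard-Varet (1979), charge each payment to a buyer who cannot affect it. When $k\ge1$ no such buyer exists, as Section 4 shows. But a function in $P_{n-1}$ breaks into pieces, each of which ignores one buyer, and that buyer can pay for that piece.

**Lemma 4:** *Suppose that $\tau^*(a,\cdot)$ is symmetric and lies in $P_{n-1}$ for each $a\in S$. Then there are anonymous, balanced transfers for which $\tau_i(a,x)-\tau^*(a,x)$ does not depend on $a$.*

**Proof of Lemma 4:** Write $\tau^*(a,x)=\sum_jh_j(a,x_{-j})$, where $x_{-j}$ omits coordinate $j$. Averaging over permutations of $x$ gives $\tau^*(a,x)=\sum_jh(a,x_{-j})$ for a single function $h$ that is symmetric in its last $n-1$ arguments. Given announcements $a^1,\dots,a^N$, let $a^{-ij}$ list those of the buyers other than $i$ and $j$. Pay buyer $i$
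$$\sum_{j\ne i}\Big[h(a^i,a^{-ij})-h(a^j,a^{-ij})\Big]. \tag{4}$$
The first terms sum to $\tau^*(a^i,a^{-i})$, and the second terms do not involve $a^i$. Each bracket changes sign when $i$ and $j$ are exchanged, so the transfers balance. They are anonymous because $h$ is symmetric. ■

We can now prove the main result.

**Proposition 1:** *Let $k\ge0$ and $N\ge2k+3$. For generic distributions $p$ and $f$, there exist anonymous, balanced, $k$-robust transfers.*

**Proof of Proposition 1:** By Lemma 4, it suffices to find symmetric functions $\tau^*(a,\cdot)\in P_{n-1}$ and numbers $\gamma(s,a)>0$ such that, for $s\neq a$,
$$\big\langle\tau^*(s,\cdot)-\tau^*(a,\cdot),\ \mu_sL\big\rangle=\gamma(s,a)\,\bar L\qquad\text{for all }L\in P_k. \tag{5}$$
Indeed, $\bar L>0$ when $L$ is nonnegative and nonzero.

If $T>M$, take $\tau^*(a,\cdot)=H_a$ from Lemma 3. Then (5) holds with $\gamma=1$.

Suppose $T\le M$. Generically the $f_t$ are linearly independent. Generically, too, $f_1(s)f_2(a)\ne f_1(a)f_2(s)$ for all $s\ne a$, so the posteriors $p(\cdot|s)$ are distinct. For each $t$, let $H_t$ be given by Lemma 2 with $d=1$ and $G$ equal to the constant $M^{-n}$. Set
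$$\tau^*(a,x)=\sum_tH_t(x)\ln p(t|a). \tag{6}$$
By (2),
$$\langle\tau^*(a,\cdot),\mu_sL\rangle=\bar L\sum_tp(t)f_t(s)\ln p(t|a).$$
Thus (5) holds with
$$\gamma(s,a)=\Pr(s)\sum_tp(t|s)\ln\frac{p(t|s)}{p(t|a)},$$
which is positive by Jensen's inequality. ■

Under (6), a buyer ranks announcements as though he knew only his own signal and were to be scored against the seller's true type. In both constructions he would pay nothing for an observation of order $k$, since it never changes what he announces. Because $\mu_s\le1$, his conditional gain from honesty is at least $\gamma(s,a)M^{-n}$ after every such observation. Scaling the transfers therefore secures any desired margin. By anonymity and balance, his ex ante expected transfer is zero.

An example shows what transfers of the form (4) can look like. There are five buyers and two equally likely types, which produce a high signal with probabilities $2/3$ and $1/3$. Whenever two buyers disagree, the center consults the other three:

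- If the three split two to one, the buyer who sides with the majority collects 3 from his opponent.
- If the three are unanimous, the buyer who sides with them *pays* 2 to his opponent.

When $0,1,2,3,4$ of the others announce high, the advantage of announcing high is $8,-7,0,7,-8$. Consider a buyer with a high signal. If he sees another high signal, he puts weights $12,36,54,33$ on $0,1,2,3$ highs among the remaining three buyers, and he expects to gain $30/135$ from honesty. If he sees a low signal, the weights are $18,36,36,18$ and the gain is $18/108$. The case of a buyer with a low signal is symmetric.

With more buyers, genericity is unnecessary.

**Proposition 2:** *Suppose the posteriors $p(\cdot|s)$, $s\in S$, are distinct. Anonymous, balanced, $k$-robust transfers exist if $N\ge T(k+1)+1$. They also exist if $N\geq 2k+3$ and the $f_t$ are linearly independent. If two posteriors coincide, no transfers are even $0$-robust.*

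**Proof of Proposition 2:** Use (6), taking $d=T-1$ or $d=1$ in Lemma 2. The rest of the argument is unchanged. If $p(\cdot|s)=p(\cdot|a)$, then $\mu_s$ and $\mu_a$ are proportional, and (1) with $L=1$ cannot hold for both $(s,a)$ and $(a,s)$. ■

The stochastic relevance condition of MRZ implies that the posteriors are distinct. So Proposition 2 covers every distribution that their proof covers.

At $N=2k+3$, however, some distributions with distinct posteriors must be excluded. Take $k=1$, $N=5$, and binary signals. Let three types produce a high signal with probabilities $\frac12-\frac{\sqrt{15}}{10}$, $\frac12$, $\frac12+\frac{\sqrt{15}}{10}$, and give them priors $\frac5{18},\frac49,\frac5{18}$. This distribution has the same first five moments as the uniform distribution on $[0,1]$. If $x$ contains $j$ high signals, it follows that
$$(5-j)\,\mu_{\rm high}(x)=(1+j)\,\mu_{\rm low}(x).$$
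Both $5-j$ and $1+j$ are positive functions in $P_1$. The two corresponding instances of (1) contradict each other.

### The Number of Buyers

We next ask whether fewer buyers would do. The second part of the following proposition uses a familiar principle: balanced transfers cannot deter a deviation that looks the same whichever agent commits it (Kosenok and Severinov, 2008; Rahman and Obara, 2010). The work lies in constructing such a deviation.

**Proposition 3:** *Let $0\le k\le n$.*

*(a) If $k\ge n-\lfloor n/T\rfloor$, no distribution admits weakly $k$-robust transfers, balanced or not. With two types, this condition is $N\le2k+1$.*

*(b) Suppose either that $T\le M$ and $N\le2k+2$, or that $T>M$ and $k\ge n-\lceil n/M\rceil$. Then on a nonempty open set of distributions there are no balanced, weakly $k$-robust transfers. With binary signals, the condition in both cases is $N\le 2k+2$.*

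**Proof of Proposition 3:** (a) Divide the $n$ positions into groups $J_1,\dots,J_T$, each of size at least $\lfloor n/T\rfloor$. Let
$$w(x)=\prod_t\prod_{j\in J_t}\frac1{f_t(x_j)}.$$
Each $wF_t$ is positive and depends on at most $k$ coordinates. Hence each $w\mu_s$ is a nonzero, nonnegative combination of indicators $\mathbf 1\{x_K=y\}$ with $|K|=k$. Weak robustness would give (1) for $(s,a)$ with $L=w\mu_a$, and for $(a,s)$ with $L=w\mu_s$. The two left sides sum to zero, a contradiction.

(b) Call an $M\times M$ matrix a *lying matrix* if its columns sum to zero and its off-diagonal entries are positive. Entry $(a,s)$ is the rate at which signal $s$ is announced as $a$. Given a matrix $Q_K(y)$ for each set $K$ of $k$ positions and each $y\in S^K$, define
$$\Delta(a,x)=\sum_K\sum_sQ_K(x_K)_{as}\,\mu_s(x)=\sum_tp(t)F_t(x)\sum_K\big(Q_K(x_K)f_t\big)(a). \tag{7}$$
If these are lying matrices and the transfers are weakly $k$-robust, then for every $i$,
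$$\sum_{a,x}\tau_i(a,x)\Delta(a,x)=\sum_{K,y}\ \sum_{s\ne a}Q_K(y)_{as}\big\langle\tau_i(a,\cdot)-\tau_i(s,\cdot),\ \mu_s\mathbf 1\{x_K=y\}\big\rangle<0 .$$
Suppose also that $\Delta$ is symmetric in all $N$ of its arguments. Then balance makes the left sides sum to zero over $i$, which is impossible. So it suffices to find lying matrices for which $\Delta$ is symmetric.

*Case 1: $T\le M$.* Let $\kappa=\lfloor n/2\rfloor$. The hypothesis is that $k\ge\kappa$. It is enough to treat sets of size $\kappa$, because setting
$$Q_K=\binom{n-\kappa}{k-\kappa}^{-1}\sum_{K'\subseteq K,\ |K'|=\kappa}Q_{K'}$$
for $|K|=k$ yields lying matrices with the same $\Delta$.

For types $t,u$, a set $K$ of size $\kappa$, and $y\in S^K$, define
$$b_{tu}(y)=\begin{cases}\displaystyle\prod_{j\in K}\frac{f_u(y_j)}{f_t(y_j)}&\text{if }n=2\kappa,\\[3ex] \displaystyle\sum_{J\subseteq K}(-1)^{\kappa-|J|}\binom{n-|J|}{\kappa-|J|}^{-1}\prod_{j\in J}\frac{f_u(y_j)}{f_t(y_j)}&\text{if }n=2\kappa+1.\end{cases}$$
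Let $B_{tu}(x)=\sum_Kb_{tu}(x_K)$. We claim that
$$F_t(x)B_{tu}(x)-F_u(x)B_{ut}(x)=\sigma\prod_{j=1}^n\big(f_u(x_j)-f_t(x_j)\big), \tag{8}$$
where $\sigma=0$ for even $n$ and $\sigma=(-1)^{\kappa+1}$ for odd $n$. For even $n$, replacing $K$ by its complement shows that the two terms on the left are equal. For odd $n$,
$$F_tB_{tu}=\sum_{|J|\le\kappa}(-1)^{\kappa-|J|}\prod_{j\in J}f_u(x_j)\prod_{j\notin J}f_t(x_j),$$
and $-F_uB_{ut}$ is the same sum over $|J|\ge\kappa+1$. Together they are the expansion of the right side of (8).

Suppose we can find lying matrices with
$$Q_K(y)f_t=\sum_up(u)\,b_{tu}(y)\,(f_u-f_t)\qquad\text{for every }t. \tag{9}$$
Substitute (9) into (7), average with the expression obtained by exchanging $t$ and $u$, and use (8). The result is
$$\Delta(a,x)=\frac\sigma2\sum_{t,u}p(t)p(u)\big(f_u(a)-f_t(a)\big)\prod_j\big(f_u(x_j)-f_t(x_j)\big),$$
which is symmetric.

To solve (9), let $\beta$ be the value of $b_{tu}$ when all the ratios $f_u/f_t$ equal one. For even $n$, $\beta=1$. For odd $n$,
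$$\binom n\kappa\beta=\sum_{j\le\kappa}(-1)^{\kappa-j}\binom nj=\binom{n-1}\kappa .$$
In both cases $\beta>0$. Take linearly independent $f_t$, and let $e_t$ be the shortest vector with $e_t^\top f_u=\mathbf 1\{t=u\}$ for all $u$. Put $f_0=\sum_tp(t)f_t$, and define
$$z_t(y)=\sum_up(u)\big(b_{tu}(y)-\beta\big)(f_u-f_t),\qquad Q_K(y)=\beta\big(f_0\mathbf 1^\top-I\big)+\sum_tz_t(y)\,e_t^\top .$$
This matrix satisfies (9), and its columns sum to zero.

Now weaken the signals by replacing each $f_t$ with $(1-\varepsilon)f_0+\varepsilon f_t$. This leaves $f_0$ unchanged. The vectors $[e_t-(1-\varepsilon)p(t)\mathbf 1]/\varepsilon$ are dual to the new distributions, so these are linearly independent and their shortest dual vectors are $O(1/\varepsilon)$. The new $z_t(y)$ are $O(\varepsilon^2)$, since both $b_{tu}-\beta$ and $f_u-f_t$ are $O(\varepsilon)$. Hence the off-diagonal entries of $Q_K(y)$ are $\beta f_0(a)+O(\varepsilon)$, which is positive for small $\varepsilon$. Fix such an $\varepsilon$. The matrices depend continuously on $(p,f)$, so they remain lying matrices on a neighborhood.

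*Case 2: $T>M$.* Here $k\ge n-\lceil n/M\rceil\ge\kappa$. Start from a distribution with $M$ types constructed in Case 1, together with its lying matrices and its symmetric $\Delta$. Add $T-M$ types with prior zero.

Equation (7) defines a linear map from families of matrices with zero column sums to functions with $\sum_a\Delta(a,x)=0$. We show that at the starting point this map is onto. Since $f_1,\dots,f_M$ is a basis, the vectors $Q_K(y)f_t$, $t\le M$, can be chosen to be arbitrary zero-sum vectors. The range therefore contains $v(a)F_t(x)A(x)$ for every zero-sum $v$, every $t\le M$, and every $A\in P_k$. The products $\prod_jf_{t_j}(x_j)$, with each $t_j\le M$, span all functions on $S^n$. In each product some type $t$ occurs at least $\lceil n/M\rceil\ge n-k$ times, so the product equals $F_tA$ for some $A\in P_k$. Thus the map is onto.

The map depends continuously on $(p,f)$. At all nearby parameters, therefore, the same $\Delta$ has a preimage close to the original family, and that preimage consists of lying matrices. These nearby parameters include a nonempty open set on which every type has positive prior. ■

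Propositions 1 and 3 show that $2k+3$ is the exact requirement for a generic guarantee when $T\le M$ or $M=2$. When $T>M\ge3$ they leave a gap. The fraction of the other signals that a buyer can generically be allowed to see then lies, asymptotically, between $1/2$ and $1-1/M$.

### Sequential Interaction

Suppose that buyers report one after another, in an order independent of the type and the signals. Each sees at most $k$ earlier reports, for example the $k$ most recent. The center need not know the order, and it settles accounts after all $N$ have reported.

Under honest play, what a buyer sees is an observation of order $k$. Every list of reports has positive probability, so beliefs are always determined by Bayes' rule. A lie does not change the reports of later honest buyers. Hence, under $k$-robust transfers, honest reporting is a perfect Bayesian equilibrium with strict incentives at every information set. This includes the last buyer, provided that he too sees no more than $k$ reports.

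### Noisy Views of Every Signal

A buyer may know a little about everyone instead of everything about a few. Say that he has a *$\lambda$-blurred view* if he sees each other signal $x_j$ through an independent channel $c_j(y|x_j)$ with $c_j(y|s)\le(1+\lambda)\,c_j(y|s')$ for all $y,s,s'$. In a large market, such a view can reveal the seller's type almost perfectly.

**Proposition 4:** *Suppose the $f_t$ are linearly independent and the posteriors $p(\cdot|s)$ are distinct. There is a $\lambda>0$, depending only on $p$ and $f$, with the following property. For every $N\ge3$, the transfers built from (6) with $k=\lfloor(N-3)/2\rfloor$ make honesty a strict best response to honesty after any $\lambda$-blurred view.*

**Proof of Proposition 4:** We first bound the payments. Let
$$\rho_t(\theta)=\sum_s\frac{\theta(s)}{Mf_t(s)}-1 .$$
With $G=M^{-n}$, the function $\psi$ in Lemma 2 is $(1+\rho_t)^n$. Both $\rho_t$ and $1-e_t$ are affine and vanish at $f_t$. The polynomial that defines $H_t$ is therefore
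$$e_t^{k+1}\sum_{l+m\le k}\binom nl\binom{k+m}m\rho_t^{\,l}\,(1-e_t)^m .$$
The sum of the absolute coefficients of a product of polynomials is at most the product of the corresponding sums. Since $k\le n$, Lemma 1(a) gives
$$|\tau^*(s,x)-\tau^*(a,x)|\le C^n$$
for a constant $C$ that depends only on $p$ and $f$.

Take $\lambda\le1$. The likelihood of a blurred view is proportional to $L=\prod_j(1+v_j(x_j))$, where $0\le v_j\le\lambda$. Expand the product. Let $L'$ collect the terms with at most $k$ factors $v_j$, and let $L''$ collect the rest. Then $L'\in P_k$ and $L'\ge1$. Since $k+1=\lfloor n/2\rfloor\ge n/3$,
$$0\le L''\le2^n\lambda^{k+1}\le(2\lambda^{1/3})^n .$$
By (5) and $\sum_x\mu_s(x)\le1$, the left side of (1) is at least $\gamma(s,a)-(2C\lambda^{1/3})^n$. The numbers $\gamma(s,a)$ do not depend on $N$. Choose $\lambda$ so that $2C\lambda^{1/3}$ is less than one and less than every $\gamma(s,a)$. ■

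## 4 Alternative Scoring Approaches

One might hope to obtain robustness more simply, by keeping the reference buyer secret or by averaging scores over many references. The following necessary condition explains why these devices fail.

**Proposition 5:** *Suppose that buyer $i$ expects honesty to beat every lie by at least $\delta>0$ whenever he has seen his own signal and any one other. Fix $s\ne s'$, let $D=\tau_i(s,\cdot)-\tau_i(s',\cdot)$, and let $\pi(t)\propto p(t)f_t(s)f_t(s')$. Then, for every position $j$,*
$$\sum_t\pi(t)\Big(E[D\mid t,x_j=s']-E[D\mid t,x_j=s]\Big)\ge2\delta. \tag{10}$$
*Consequently $\max|\tau_i|\ge\delta\sqrt{nf_{\min}/2}$, where $f_{\min}$ is the smallest of the probabilities $f_t(\cdot)$.*

**Proof of Proposition 5:** The buyer's posterior over types is $\pi$ both when he has $s$ and sees $x_j=s'$, and when he has $s'$ and sees $x_j=s$. The expectation of $D$ is at least $\delta$ in the first case and at most $-\delta$ in the second. Subtracting gives (10).

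Sum (10) over $j$. For some type $t$ we obtain
$$E\Big[D\sum_j\xi(x_j)\,\Big|\,t\Big]\ge2\delta n,\qquad\text{where }\ \xi(z)=\frac{\mathbf 1\{z=s'\}}{f_t(s')}-\frac{\mathbf 1\{z=s\}}{f_t(s)} .$$
Given $t$, the $\xi(x_j)$ are independent, with mean zero and variance at most $2/f_{\min}$. By the Cauchy–Schwarz inequality, the left side is at most $2\max|\tau_i|\sqrt{2n/f_{\min}}$. ■

Inequality (10) says that, holding the seller's type fixed, agreement with any particular buyer must on average be *penalized*. In particular, each buyer's incentive payment must depend on every other report. With three or more buyers, this rules out any scheme that uses a single fixed reference.

Now let the reference be drawn uniformly at random, and use the logarithmic score. Write $q(s,s')=\sum_tp(t)f_t(s)f_t(s')$. The left side of (10) becomes
$$\frac1n\ln\frac{q(s,s')^2}{q(s,s)\,q(s',s')},$$
which the Cauchy–Schwarz inequality shows is never positive. This scheme therefore fails to be weakly $1$-robust for every distribution and every number of buyers.

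Proposition 5 also shows that robustness has a price. For a fixed distribution and a fixed margin, the largest transfer must grow in absolute value at least as fast as $\sqrt N$. The transfers constructed in Section 3 may be much larger than this, and we have not determined the smallest possible scale.

Finally, the leaked information must concern buyers who report to the mechanism. Suppose a buyer could see one further independent signal that is never reported. Exchanging it with his own signal would leave his beliefs about all the reports unchanged, so no transfers could make him strictly prefer honesty in both cases.

## 5 Conclusion

Balanced payments for honest feedback do not require that buyers be kept apart. In the MRZ model, for generic distributions, three buyers suffice when signals are private, and two more suffice for each signal that a buyer may see. When types do not outnumber signals, or signals are binary, no generic guarantee is possible with fewer.

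The mechanism shares some limits with the original. The center must know the distribution, other equilibria remain, and joint deviations are not addressed. Two quantitative questions are also open: the exact number of buyers needed when $T>M\ge3$, and the smallest stakes that deliver a given margin.
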